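\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Prop}{Proposition}
\newtheorem{lemma}[Prop]{Lemma}
\newtheorem{corollary}[Prop]{Corollary}
\newtheorem{Th}[Prop]{Theorem}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\rank}{\operatorname{rank}}

\title{On the parameterized approximability of uncapacitated multi-plant lot-sizing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many production systems coordinate a few items and a few plants over a long horizon. This paper asks how well such systems can be planned by algorithms whose running time is an arbitrary computable function of the numbers of items and plants, multiplied by a fixed polynomial in the input length. For the multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs, with nonnegative time-varying data encoded in binary, we show that the approximation threshold is exactly two under the exponential time hypothesis. Namely, under this hypothesis no constant ratio below two is attainable, either for a single item or for three plants. Conversely, we give a deterministic algorithm of this kind with ratio $2+\varepsilon$ for the general problem. The lower bounds use exponentially large demands, and we show that ratio $1+\varepsilon$ is attainable when the demands are polynomially bounded integers.
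\end{abstract}

\section{Introduction}

A company that can transfer goods between its plants has to decide jointly where to produce, where to store and when to ship. The multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs is a basic model of these decisions. Its size has three dimensions: the number $NI$ of items, the number $NP$ of plants and the number $NT$ of periods. In this paper we regard the first two as small and the third as large, and we determine, under a standard complexity assumption, which approximation ratios can then be obtained efficiently.

Several uncapacitated lot-sizing problems with one item are polynomially solvable, including the economic lot-sizing problem (Wagner \& Whitin, 1958) and its extension to plants in series (Zangwill, 1969). Ahmed, He, Li, and Nemhauser (2016) classified the complexity of concave cost flows in the grids that arise from serial systems. With several items, the joint-replenishment problem is NP-hard (Arkin, Joneja, \& Roundy, 1989), and it has a $1.791$-approximation when its setup costs are stationary (Bienkowski et al., 2014).

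Cunha, Kramer, and Melo (2020) formulated the problem studied here and proved that two special cases are NP-hard: one item in one period, and two plants. Their first reduction starts from facility location with arbitrary service costs, which contains set cover, so no constant ratio is attainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$ (see Dinur \& Steurer, 2014). However, that reduction needs many plants and their second one needs many items. Neither restricts an algorithm that is allowed time $\psi(NI,NP)\,n^{O(1)}$, where $n$ is the input length and $\psi$ is any computable function.

Such an allowance is known to help in related problems. Chen, Li, and Liang (2025) obtained an efficient approximation scheme for the pure fixed charge transportation problem parameterized by the number of sources. Lampis (2014) gave approximation schemes for several hard problems parameterized by graph width. For the strongly connected Steiner subgraph problem parameterized by the number of terminals, Chitnis, Feldmann, and Manurangsi (2021) showed that ratio two is best possible under the gap exponential time hypothesis. In our setting the number of terminals grows with the horizon, and only the width of the network is bounded.

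The main contribution of this paper is to show that the threshold for multi-plant lot-sizing is exactly two. Assuming the parameterized inapproximability hypothesis, which follows from the exponential time hypothesis (ETH), no constant ratio below two is attainable in time $\psi(NI,NP)\,n^{O(1)}$. This holds when $NI=1$, and also when $NP=3$. On the other hand, ratio $2+\varepsilon$ is attainable in such time for every $\varepsilon>0$ and all nonnegative data. To the best of our knowledge, neither bound was known. The hard instances have time-varying costs and exponentially large demands. Large demands cannot be avoided, since for polynomially bounded integer demands our method gives ratio $1+\varepsilon$. The standard techniques on which the proofs draw are credited where they are used.

The paper proceeds as follows. Section~\ref{sec:problem} defines the problem. Section~\ref{sec:single} proves the lower bound for a single item, and Section~\ref{sec:three} proves it for three plants. Section~\ref{sec:upper} presents the matching algorithm. Section~\ref{sec:final} contains concluding remarks.

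\section{The multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs}
\label{sec:problem}

We use the model of Cunha et al.\ (2020), abbreviated MIUMPLS. The sets of items, plants and periods are $I=[NI]$, $P=[NP]$ and $T=[NT]$, where $[k]=\{1,\dots,k\}$. For item $i$ at plant $p$ in period $t$, the data are a demand $d^{ip}_t$, a setup cost $f^{ip}_t$, a unit production cost $c^{ip}_t$ and a unit holding cost $h^{ip}_t$. Sending item $i$ from plant $p$ to plant $l\neq p$ takes no time and costs $r^{ipl}_t$ per unit. A fixed cost $F^{pl}_t$, shared by all items, is paid if anything is sent. All data are nonnegative integers encoded in binary, and $n$ denotes the input length.

With variables $x$, $s$ and $w$ for the amounts produced, stored and transferred, no initial stock ($s^{ip}_0=0$) and a sufficiently large number $M$, the problem is
\begin{align}
z^*=\min\ & \sum_{i,p,t}\Big(c^{ip}_t x^{ip}_t+f^{ip}_t y^{ip}_t+h^{ip}_t s^{ip}_t+\sum_{l\ne p} r^{ipl}_t w^{ipl}_t\Big)+\sum_{p,t}\sum_{l\ne p}F^{pl}_tY^{pl}_t \label{obj}\\
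& s^{ip}_{t-1}+x^{ip}_t+\sum_{l\ne p}w^{ilp}_t=d^{ip}_t+s^{ip}_t+\sum_{l\ne p}w^{ipl}_t, \label{bal}\\
& x^{ip}_t\le My^{ip}_t,\qquad w^{ipl}_t\le MY^{pl}_t, \label{link}\\
& x^{ip}_t,\ s^{ip}_t,\ w^{ipl}_t\ge0,\qquad y^{ip}_t,\ Y^{pl}_t\in\{0,1\}, \label{dom}
\end{align}
where the constraints range over all indices. Constraints~\eqref{bal} conserve each item, and constraints~\eqref{link} require a setup for each production and each transfer.

It is convenient to view \eqref{obj}--\eqref{dom} as a network problem. Add a dummy plant $0$, and create a node $(i,p,t)$ for each $i\in I$, $p\in P\cup\{0\}$ and $0\le t\le NT$. The nodes with last index $t$ form \emph{layer} $t$. The \emph{arcs of period} $t\in T$ are:
\begin{itemize}
\item storage arcs $(i,p,t-1)\to(i,p,t)$, of length $h^{ip}_{t-1}$, or zero if $p=0$ or $t=1$;
\item production arcs $(i,0,t)\to(i,p,t)$, of length $c^{ip}_t$, for $p\in P$;
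\item transfer arcs $(i,p,t)\to(i,l,t)$, of length $r^{ipl}_t$, for distinct $p,l\in P$.
\end{itemize}
The \emph{source} of item $i$ is $(i,0,0)$. A \emph{terminal} is a node with positive demand. We write $U$ for the set of terminals, and $d_u$ and $t_u$ for the demand and period of $u\in U$.

A \emph{plan} is a set $Q$ of production and transfer setups, and $\varphi(Q)$ is their total fixed cost. An arc is \emph{open} if it is a storage arc or its setup belongs to $Q$. The \emph{price} $\pi_Q(v)$ of a node $v$ is the length of a shortest open path to $v$ from the source of its item, or $\infty$ if there is none. Since there are no capacities, each demand can follow a shortest path. Hence $z^*$ is the minimum over all plans of
\[
z(Q)=\varphi(Q)+\sum_{u\in U}d_u\,\pi_Q(u).
\]

A \emph{parameterized $\rho$-approximation} is a deterministic algorithm that returns a plan of cost at most $\rho z^*$ in time $\psi(NI,NP)\,n^{O(1)}$, where $\psi$ is computable and the exponent does not depend on $NI$ or $NP$.

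\section{Inapproximability of the single-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs}
\label{sec:single}

In this section we prove the lower bound for a single item. The reduction starts from binary constraint satisfaction and passes through an auxiliary problem, which is used again in Section~\ref{sec:three}.

An instance of binary constraint satisfaction consists of a set $V$ of $k$ variables, an alphabet $\Sigma$ and a nonempty set of constraints, at most one for each pair of variables. A constraint lists the pairs of symbols that its two variables may take. The \emph{parameterized inapproximability hypothesis} (PIH) of Lokshtanov, Ramanujan, Saurabh, and Zehavi (2020) is the following statement.
\begin{quote}
There is a constant $\varepsilon_0\in(0,1)$ such that no algorithm running in time $\psi(k)|\Sigma|^{O(1)}$, with $\psi$ computable, distinguishes satisfiable instances (\emph{yes-instances}) from instances in which every assignment violates at least a fraction $\varepsilon_0$ of the constraints (\emph{no-instances}).
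\end{quote}
Guruswami, Lin, Ren, Sun, and Wu (2024) proved that PIH follows from ETH, which states that for some $c>0$ the satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{cN})$.

Fix an integer $L\ge2$ and an integer $b$ with $(1-\varepsilon_0)^b\le1/(2L)$. A \emph{test} is a sequence of $b$ constraints, with repetitions allowed. Let $m\le k^{2b}$ be the number of tests. In a no-instance, every assignment satisfies at most $m/(2L)$ tests. Let $V_\tau$ be the set of variables of test $\tau$. List the assignments of $V_\tau$ that satisfy $\tau$, repeating entries so that the list has length $B=|\Sigma|^{2b}$. If some test has no satisfying assignment, the instance is unsatisfiable and we stop.

Set $q=L(2bmL^2)^2$. Let $\mathcal H$ be a family of $O(|\Sigma|^2)$ functions $\Sigma\to[q]$ such that any two distinct symbols collide under at most a fraction $1/q$ of the functions. An explicit family was given by Carter and Wegman (1979). Checking consistency through short fingerprints is a familiar device in parameterized inapproximability (Karthik, Laekhanukit, \& Manurangsi, 2019).

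The \emph{gate problem} is defined as follows. There are $mL^3B$ consecutive \emph{sweeps}, each with one \emph{stage} for every $\chi\in\mathcal H$. Let $\nu$ be the total number of stages. A stage with function $\chi$ offers the following \emph{options}.
\begin{itemize}
\item For each test $\tau$ in turn, there are $L$ \emph{gates}, of \emph{levels} $1,\dots,L$ in this order. Each gate has options $1,\dots,B$, of cost $1$ each. Option $a$ stands for the $a$-th assignment in the list of $\tau$. Its \emph{fingerprint} is the element of $[q]^{V_\tau}$ obtained by applying $\chi$ to each symbol of this assignment.
\item After the gates there is one option of cost $m$, called a \emph{selector}, for each $\xi\in[q]^V$.
\end{itemize}
A solution chooses a set of options. Writing $S_g\subseteq[B]$ for the options chosen in gate $g$, we require:
\begin{enumerate}
\item[(G1)] $S_g\neq\emptyset$ for every gate $g$.
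\item[(G2)] For every gate $g$ of a test $\tau$ and every $\eta\in[q]^{V_\tau}$, some option in $S_g$ has a fingerprint different from $\eta$, or some chosen selector of the same stage restricts to $\eta$.
\item[(G3)] Let $g$ and $g'$ be gates of the same test, with $g$ earlier than $g'$. If they lie in the same stage, or if the level of $g$ is larger than that of $g'$, then $\min S_{g'}\le\max S_g$.
\end{enumerate}
Each requirement in (G1) and (G2) specifies a set of options of one stage, at least one of which must be chosen. We call these sets \emph{covering conditions}. All stages have the same number of them, at most $mL(1+q^{2b})$, and we number them within each stage.

Condition (G3) is easy to meet with two options per gate, the first and the last. With one option per gate, it forces the choices to stop changing, and then the fingerprints expose any inconsistency. This is the origin of the factor two.

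\begin{lemma}\label{lem:gap}
For a yes-instance, the gate problem has a solution of cost $z_1=m(L+1)\nu$ in which all gates of each test $\tau$ choose the same single option $a_\tau$. For a no-instance, every solution costs at least $z_0=(1-1/L)^2\,m(2L-1)\nu$.
\end{lemma}

\begin{proof}
Given a satisfying assignment, let $a_\tau$ stand for its restriction to $V_\tau$. In each stage, choose $a_\tau$ in every gate of $\tau$, and choose the selector obtained by applying $\chi$ to the assignment. This satisfies (G1)--(G3) and costs $mL+m$ per stage.

Now consider any solution for a no-instance. For a test $\tau$ and levels $j<j'$, call the triple $(\tau,j,j')$ \emph{active} in a stage if both of its gates there have exactly one chosen option. Its \emph{value} in that stage is the option chosen at level $j$. Suppose that the triple is active in two stages, that $a$ and $a'$ are chosen at levels $j$ and $j'$ of the earlier one, and that its value in the later one is $a''$. Then (G3) gives $a''\le a'\le a$. So the value of a triple never increases, and it changes fewer than $B$ times.

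Call a sweep \emph{quiet} if no triple takes two different values in it. There are at most $mL^2$ triples, so at most $mL^2B$ sweeps are not quiet. Thus at least a fraction $1-1/L$ of the sweeps are quiet.

Fix a quiet sweep. The values taken in it stand for at most $mL^2$ partial assignments, which together use a set $\Sigma'$ of at most $2bmL^2$ symbols. At most a fraction $|\Sigma'|^2/q\le1/L$ of the functions in $\mathcal H$ fail to be injective on $\Sigma'$. Consider a stage of this sweep whose function $\chi$ is injective on $\Sigma'$, and let $\sigma$ be the number of selectors chosen in it.

Call a test \emph{cheap} if one of its triples is active in this stage. By (G2), some chosen selector $\xi$ restricts to the fingerprint of the value of that triple. Charge the test to $\xi$. Given $\xi$, assign to each variable $v$ the unique symbol of $\Sigma'$ that $\chi$ maps to $\xi_v$, or an arbitrary symbol if there is none. This assignment satisfies every test charged to $\xi$. Hence there are at most $\sigma m/(2L)$ cheap tests.

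A test that is not cheap has at most one gate with a single chosen option, so by (G1) its gates cost at least $2L-1$. The stage therefore costs at least
\[
\sigma m+(2L-1)\Big(m-\frac{\sigma m}{2L}\Big)\ \ge\ m(2L-1).
\]
This bound applies to at least $(1-1/L)^2\nu$ stages.
\end{proof}

To express the gate problem as a lot-sizing problem, we use priorities in the sense of Charikar, Naor, and Schieber (2004). A \emph{graded instance} has the network and setups of Section~\ref{sec:problem}, but each arc has a \emph{grade} in $\{0,\dots,G\}$ instead of a length, and each terminal has a grade in $[G]$ instead of a demand. Storage arcs of the dummy plant and of period $1$ have grade $G$. The grade of a path is the least grade of its arcs. A plan is \emph{valid} if each terminal is reached from its source by an open path whose grade is at least that of the terminal.

We say that a graded instance \emph{realizes} the gate problem if its setups of positive cost are exactly the options, with the same costs, and
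\begin{enumerate}
\item[(R1)] the options in every valid plan satisfy (G1)--(G3);
\item[(R2)] for a yes-instance, the solution of Lemma~\ref{lem:gap}, together with all setups of cost zero, is a valid plan.
\end{enumerate}
Grades can be simulated by geometrically growing demands, as in the work of Chuzhoy, Gupta, Naor, and Sinha (2008) on priority Steiner trees and fixed charge flows.

\begin{lemma}\label{lem:grades}
From a graded instance realizing the gate problem one can compute, in time polynomial in its size and in $G$, a number $\Gamma>0$ and a MIUMPLS instance with the same items, plants and periods, such that $z^*\le\Gamma(z_1+1)$ for a yes-instance and $z^*\ge\Gamma z_0$ for a no-instance.
\end{lemma}

\begin{proof}
Let $\beta$ be the number of terminals times the number of arcs, and let $\Lambda=\beta\lceil z_0\rceil$. Give a terminal of grade $e$ the demand $\Lambda^e$. Give an arc of grade $e$ the length $1/(\beta\Lambda^e)$, except for the storage arcs whose length is zero by definition. In a valid plan each terminal pays at most $1/\beta$ per arc of its path, so the plan costs at most $\varphi(Q)+1$. In any other plan some terminal is unreachable or uses an arc of smaller grade than its own, and thus pays at least $\Lambda/\beta\ge z_0$. Now apply (R1), (R2) and Lemma~\ref{lem:gap}, and multiply all costs by $\Gamma=\beta\Lambda^G$ to make them integers.
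\end{proof}

\begin{Th}\label{th:single}
Assume PIH. For every constant $\rho<2$, the single-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs has no parameterized $\rho$-approximation.
\end{Th}

\begin{proof}
We construct a graded instance with one item that realizes the gate problem. The horizon follows the order of the stages, gates and selectors. Each gate occupies $B+2$ periods, numbered $0,\dots,B+1$ within the gate, and its option $a$ belongs to its period $a$. Each selector occupies one period.

For $j\in[L+1]$ and $a\in[B]$, write $\langle j,a\rangle=(L+1-j)B+a$, and let $G=(L+1)B$. Note that $\langle j,a\rangle>\langle j',a'\rangle$ whenever $j<j'$. The arcs listed below have grade $G$ unless another grade is stated, and all other arcs of the real plants in periods $1,\dots,NT$, apart from the storage arcs of period $1$, have grade $0$. All setups other than the options have cost zero. The plants are:
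\begin{itemize}
\item $A_{\tau j}$, for each test $\tau$ and $j\in[L]$. It can produce in the first period of the horizon. It can always store, except from period $B$ to period $B+1$ of a gate of test $\tau$ and level $j$.
\item $E_{\tau j}$, for each test $\tau$ and $j\in[L]$. It can store between consecutive periods of the same stage.
\item $C$ and $D_1,\dots,D_L$. They can store between consecutive periods of the same gate.
\item $W_\kappa$, for each number $\kappa$ of a covering condition. It can store between consecutive periods of the same stage, and it has a terminal of grade $1$ in the last period of every stage.
\item $O$, which cannot store.
\end{itemize}
A selector is a production setup at $O$, with its production arc. In the period of any option, there is a transfer arc $O\to W_\kappa$ if the option belongs to covering condition $\kappa$ of its stage. A gate of test $\tau$ and level $j$ has the following further arcs and terminals.
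\begin{itemize}
\item In period $0$, there are arcs $E_{\tau j'}\to D_{j'}$ for $j'<j$ and $A_{\tau j'}\to D_{j'}$ for $j'>j$.
\item In period $a\in[B]$, there is an arc $A_{\tau j}\to O$, whose setup is option $a$. There are also an arc $O\to C$ of grade $\langle j,a\rangle$, an arc $O\to E_{\tau j}$ of grade $\langle L+1,a\rangle$, and arcs $O\to D_{j'}$ for $j'\ne j$.
\item In period $B+1$, there is an arc $C\to A_{\tau j}$.
\item For $a\in[B]$ and $j'\ne j$, plant $D_{j'}$ has a terminal in period $a-1$. Its grade is $\langle L+1,a\rangle$ if $j'<j$, and $\langle j',a\rangle$ if $j'>j$.
\end{itemize}

We first verify (R1). Consider a valid plan and ignore the arcs of grade $0$. Plant $O$ can be reached only in the period of a chosen option, and only through that option. Hence the terminals at the plants $W_\kappa$ enforce (G1) and (G2).

For (G3), let $g'$ be a gate of test $\tau$ and level $j$, and let $a=\min S_{g'}$. For $j'\ne j$, the path to the terminal of $D_{j'}$ in period $a-1$ cannot use an option of $g'$, so it enters $D_{j'}$ in period $0$. If $j'<j$, the path comes from $E_{\tau j'}$. It entered that plant in the gate $g$ of test $\tau$ and level $j'$ of the same stage, by an arc of grade $\langle L+1,a'\rangle$ with $a'\in S_g$. Thus $a\le a'\le\max S_g$. If $j'>j$, the path comes from $A_{\tau j'}$. Tracing it backwards, we see that it crosses \emph{every} earlier gate $g$ of test $\tau$ and level $j'$ along $A_{\tau j'}\to O\to C\to A_{\tau j'}$. In each such gate it uses an arc of grade $\langle j',a'\rangle$ with $a'\in S_g$, so again $a\le\max S_g$. These are exactly the two cases of (G3).

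We next verify (R2). Since every gate of $\tau$ chooses $a_\tau$, plant $A_{\tau j}$ is reached in every period by a path of grade at least $\langle j,a_\tau\rangle$. From the end of the corresponding gate to the end of the stage, $E_{\tau j}$ is reached by a path of grade $\langle L+1,a_\tau\rangle$. Consider a gate of test $\tau$ and level $j$, and its terminal at $D_{j'}$ in period $a-1$. If $a\le a_\tau$, this terminal is served through the arc of period $0$. If $a>a_\tau$, it is served through option $a_\tau$, by a path of grade at least $\langle j,a_\tau\rangle$, which exceeds the grade of the terminal. The terminals at the plants $W_\kappa$ are served because (G1) and (G2) hold.

For fixed $L$, the number of plants is at most $2mL+L+2+mL(1+q^{2b})$, which is bounded by a computable function of $k$. The number of periods is $\nu(mL(B+2)+q^k)$. This number and $G$ are at most a computable function of $k$ times $|\Sigma|^{O(b)}$, and $b$ is a constant. Choose $L$ so large that
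\[
\frac{z_0}{z_1+1}\ \ge\ \Big(1-\frac1L\Big)^2\,\frac{2L-1}{L+2}\ >\ \rho .
\]
A parameterized $\rho$-approximation, applied to the instance of Lemma~\ref{lem:grades}, would then distinguish yes-instances from no-instances in time $\psi(k)|\Sigma|^{O(1)}$, contrary to PIH.
\end{proof}

\section{Inapproximability of the multi-item uncapacitated three-plant lot-sizing problem with fixed transfer costs}
\label{sec:three}

In this section we obtain the same bound for three plants. The information that was kept in separate plants is now carried by separate items, which interact through the shared transfer setups.

\begin{Th}\label{th:three}
Assume PIH. For every constant $\rho<2$, the multi-item uncapacitated three-plant lot-sizing problem with fixed transfer costs has no parameterized $\rho$-approximation. This holds even if the only nonzero fixed costs are those of transfers from plant $2$ to plant $3$.
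\end{Th}

\begin{proof}
We realize the gate problem on the same horizon as before, with $G=B$. Each option is the setup for the transfer $2\to3$ in its period, and all other setups have cost zero. As before, the arcs listed below have grade $G$ unless another grade is stated, and the remaining arcs whose grade is not fixed by definition have grade $0$.

There is one item for each number $\kappa$ of a covering condition. It can be produced at plant $2$ in any period and stored at plant $3$ within a stage. It can be transferred from $2$ to $3$ in the periods of the options that belong to condition $\kappa$ of their stage. It has a terminal of grade $1$ at plant $3$ in the last period of every stage. These terminals are all served if and only if (G1) and (G2) hold.

There is also an item $(\tau,j)$ for each test $\tau$ and level $j$. It can be produced at plant $1$ in the first period of the horizon. It can always be stored at plant $1$, except from period $B$ to period $B+1$ of a gate of test $\tau$ and level $j$. Its other arcs and its terminals lie in the gates of $\tau$.
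\begin{itemize}
\item In a gate of level $j$, it has an arc $1\to2$ in period $0$, an arc $2\to3$ of grade $a$ in each period $a\in[B]$, and an arc $3\to1$ in period $B+1$. It can be stored at plants $2$ and $3$ within the gate.
\item In a gate of any other level, it has an arc $1\to3$ in period $0$. In each period $a\in[B]$ it can be produced at plant $2$ and has an arc $2\to3$. It can be stored at plant $3$ within the gate, and for each $a\in[B]$ it has a terminal of grade $a$ at plant $3$ in period $a-1$.
\end{itemize}

Consider a valid plan and two gates $g$ and $g'$ of test $\tau$ with different levels, where $g$ is the earlier one and has level $j$. Let $a=\min S_{g'}$. The terminal of item $(\tau,j)$ in period $a-1$ of $g'$ must be served from plant $1$. Its path therefore crosses $g$ along $1\to2\to3\to1$, using an arc whose grade belongs to $S_g$. Thus $a\le\max S_g$. The two gates in (G3) always have different levels, so (R1) holds.

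In the solution of Lemma~\ref{lem:gap}, item $(\tau,j)$ reaches plant $1$ in every period by a path of grade at least $a_\tau$. Its terminals of grade at most $a_\tau$ are served from there. The others are served by production at plant $2$ followed by option $a_\tau$. Hence (R2) holds.

The number of items is at most $mL(2+q^{2b})$, and the proof ends as that of Theorem~\ref{th:single}.
\end{proof}

\section{Approximability of the multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs}
\label{sec:upper}

In this section we show that the constant two in Theorems~\ref{th:single} and~\ref{th:three} cannot be increased. We compute many nearly optimal plans, each of which may ignore some terminals, so that every terminal is ignored only rarely. We then prove that the union of two of these plans can be completed at small cost.

If $z^*=0$, the plan consisting of all setups of cost zero is optimal, so assume $z^*\ge1$. We may also assume that we know a number $K$ with $z^*\le K\le2z^*$. Indeed, it suffices to try polynomially many powers of two and keep the best plan found. By adding periods without demand, we make $NT=2^H$ with $H\ge1$.

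Write $(s,t]=\{s+1,\dots,t\}$. The \emph{windows} are $(0,NT]$ and all intervals obtained from it by repeated halving, down to single periods. Each period lies in $H+1$ windows. A terminal $u$ lies in a window if $t_u$ does.

A \emph{partial plan} is a plan $Q$ together with a set $U'\subseteq U$. It \emph{serves} the terminals in $U'$ and \emph{misses} the others. Its cost is $\varphi(Q)+\sum_{u\in U'}d_u\pi_Q(u)$.

The next lemma rounds numbers along a balanced decomposition, as in Lampis (2014). That technique alone is not enough here, because the demands may span too many orders of magnitude. We discard a few terminals so that only a few orders of magnitude matter in each period.

\begin{lemma}\label{lem:partial}
Let $0<\varepsilon\le1/8$ and $0<\delta\le1$, and let $\omega$ be positive integer weights on $U$. One can compute a partial plan of cost at most $(1+8\varepsilon)z^*$ whose missed terminals have total weight at most $\delta\,\omega(U)$. The time needed is $\big(NI\cdot NP\log n/(\varepsilon\delta)\big)^{O(NI\cdot NP^2)}$ times a polynomial in the length of the data.
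\end{lemma}

\begin{proof}
Let $W=NI(NP+1)$ be the number of nodes in a layer, and set
\[
\alpha=\Big\lceil\frac{2W(H+1)}{\varepsilon\delta}\Big\rceil,\qquad
\gamma=\frac{\varepsilon}{4H+2},\qquad
\theta=\frac{\varepsilon}{NT\,|U|}.
\]
Note that $(1+\gamma)^{2H+1}\le1+\varepsilon$.

\emph{Grids.} For a window $J$ containing terminals, let $\omega(J)$ be their total weight and sort them by demand. For each $j\in[\alpha]$, mark the terminal at which the cumulative weight first reaches $j\,\omega(J)/\alpha$. The demands of the marked terminals are the \emph{anchors} of $J$. If an interval of real numbers contains no anchor of $J$, then the terminals of $J$ with demand in that interval weigh at most $\omega(J)/\alpha$.

For $t\in T$, let $\mathcal A_t$ consist of the positive demands of period $t$, the anchors of the windows containing $t$, and the anchors of the halves of those windows. Define
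\[
\mathcal G_t=\{\infty\}\cup\big\{\theta(1+\gamma)^jK/\Delta\ :\ \Delta\in\mathcal A_t,\ j\in\mathbb Z_{\ge0},\ \theta(1+\gamma)^j\le4\big\}.
\]
Since $|\mathcal A_t|\le W+(2H+1)\alpha$, the size of $\mathcal G_t$ is polynomial in $W\log n/(\varepsilon\delta)$.

\emph{Certificates.} Let $\mathcal X$ consist of the windows and the prefixes $(0,t]$, $t\in T$. We split each member with more than one period into two members. A window is split into its halves. If a prefix $(0,t]$ is not a window, then $t$ is the midpoint of a unique window $(s,e]$, where $s>0$, and we split the prefix into $(0,s]$ and $(s,t]$. A single period has rank zero, and the rank of any other member is one more than the larger rank of its parts. Windows have rank at most $H$. Passing from $t$ to $s$ deletes a one from the binary expansion of $t$, so all ranks are at most $2H$.

A \emph{certificate} consists of a plan $Q$ and a table $\mu_X$ for each $X=(s,t]\in\mathcal X$. The table has an entry $\mu_X(v',v)\in\mathcal G_t$ for all nodes $v'$ and $v$ of the same item in layers $s$ and $t$, subject to two conditions.
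\begin{enumerate}
\item[(a)] If $X$ is a single period, then $\mu_X(v',v)$ is at least the distance from $v'$ to $v$ along the open arcs of that period.
\item[(b)] If $X$ is split into $X_1$ and $X_2$, then $\mu_X(v',v)\ge\min_{v''}\big(\mu_{X_1}(v',v'')+\mu_{X_2}(v'',v)\big)$.
\end{enumerate}
For a terminal $u$, let $\mu(u)$ be the entry of $\mu_{(0,t_u]}$ from the source to $u$. By induction on the rank, $\mu(u)\ge\pi_Q(u)$. The \emph{value} of the certificate is
\begin{equation}\label{value}
\varphi(Q)+\sum_{u\in U}\min\Big\{d_u\,\mu(u),\ \frac{2K\omega_u}{\delta\,\omega(U)}\Big\}.
\end{equation}
We will show that some certificate has value at most $(1+8\varepsilon)z^*\le2K$. Given such a certificate, serve the terminals for which the first term attains the minimum in \eqref{value}. The resulting partial plan has both required properties.

A certificate of minimum value is found by dynamic programming over the windows. A state for $(s,e]$ fixes the tables of $(0,s]$, $(s,e]$ and $(0,e]$. If $s=0$, the first is absent and the other two coincide. The state records the least contribution of the periods in $(s,e]$ to \eqref{value}, subject to the conditions for the windows contained in $(s,e]$ and the prefixes $(0,t]$ with $s<t<e$. For a single period we enumerate its sets of setups. For a window with midpoint $t$ we enumerate the tables of $(s,t]$, $(t,e]$ and $(0,t]$, check (b), and add the values of the two resulting states. Each step involves at most six tables of $NI(NP+1)^2$ entries, which gives the stated time.

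\emph{Discarding terminals.} Fix an optimal plan, with prices $\pi$, and a shortest path tree for each item. For a reachable node $v$ in layer $t$ and for $s\le t$, let $\anc_s(v)$ be the last node of layer $s$ on the tree path to $v$.

For a terminal $u$ in a window $J=(s,e]$, let $\Delta(J,u)$ be the largest anchor $\Delta$ of $J$ with $\Delta\,\pi(\anc_s(u))\le K$, or zero if there is none. \emph{Discard} $u$ if $d_u>\Delta(J,u)$ for some window $J$ containing it, and \emph{retain} it otherwise. We always have $d_u\,\pi(\anc_s(u))\le z^*\le K$. So, for fixed $J$ and a fixed node $\anc_s(u)$, the terminals discarded because of $J$ have their demands in an interval that contains no anchor of $J$. Summing over the $W$ nodes and over all windows, the discarded weight is at most
\[
W(H+1)\,\omega(U)/\alpha\ \le\ \varepsilon\delta\,\omega(U)/2 .
\]
Hence the discarded terminals contribute at most $\varepsilon K$ to \eqref{value}.

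Let $u$ be retained. For $1\le t<t_u$, let $J(t,u)$ be the largest window that contains $t_u$ and is contained in $(t,NT]$. Define
\[
\Delta_t(u)=\min\{\Delta(J,u): J\text{ is a window and }J\supseteq J(t,u)\},\qquad \Delta_{t_u}(u)=d_u .
\]
The window $J(t,u)$ shrinks as $t$ grows, so $\Delta_t(u)$ is nonincreasing in $t$ and at least $d_u$. Every window that strictly contains $J(t,u)$ contains $t$, so $\Delta_t(u)\in\mathcal A_t$. Prices do not decrease along tree paths, so $\Delta_t(u)\,\pi(\anc_t(u))\le K$.

Call a node $v$ in layer $t\ge1$ \emph{live} if $v=\anc_t(u)$ for some retained $u$ with $t_u\ge t$, and let $\Delta(v)$ be the maximum of $\Delta_t(u)$ over these $u$. Then $\Delta(v)\in\mathcal A_t$ and $\pi(v)\le K/\Delta(v)$. Moreover, for $1\le s\le t$, the node $\anc_s(v)$ is live and $\Delta(\anc_s(v))\ge\Delta(v)$.

\emph{A good certificate.} For a live node $v$ in layer $t$ and $v'=\anc_s(v)$ with $s<t$, put
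\[
\ell(v',v)=\pi(v)-\pi(v')+(t-s)\,\theta K/\Delta(v).
\]
This number lies between $\theta K/\Delta(v)$ and $2K/\Delta(v)$. For $X=(s,t]\in\mathcal X$, let $\mu_X(v',v)$ be the least element of $\mathcal G_t$ that is at least $(1+\gamma)^{\rank X}\ell(v',v)$. Set all other entries to $\infty$. Since $\Delta(v)\in\mathcal A_t$,
\begin{equation}\label{round}
\mu_X(v',v)\le(1+\gamma)^{\rank X+1}\,\ell(v',v).
\end{equation}
With the optimal plan, condition (a) holds. For (b), let $v''$ be the ancestor of $v$ defined by the layer at which $X$ is split. As $\Delta(v'')\ge\Delta(v)$, we have $\ell(v',v'')+\ell(v'',v)\le\ell(v',v)$. Both parts of $X$ have smaller rank than $X$, so (b) follows from \eqref{round}.

A retained terminal $u$ is live and has $\Delta(u)\ge d_u$. By \eqref{round}, $d_u\mu(u)\le(1+\varepsilon)(d_u\pi(u)+\varepsilon K/|U|)$. The value of the certificate is therefore at most
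\[
(1+\varepsilon)(z^*+\varepsilon K)+\varepsilon K\ \le\ z^*+4\varepsilon K\ \le\ (1+8\varepsilon)z^* .\qedhere
\]
\end{proof}

\begin{Th}\label{th:upper}
For every $\varepsilon>0$, the multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs has a parameterized $(2+\varepsilon)$-approximation. The exponent of $n$ in its running time does not depend on $\varepsilon$.
\end{Th}

\begin{proof}
It suffices to obtain ratio $2+18\varepsilon$ for rational $\varepsilon\le1/8$. Set
\[
z'=(1+8\varepsilon)z^*,\qquad D=\lceil\log_2(3|U|)\rceil,\qquad E=2\,NI\,2^{NP}D,\qquad N=\lceil(H+3)E^2/\varepsilon\rceil .
\]

We begin with iterative reweighting (Clarkson, 1995; Br\"onnimann \& Goodrich, 1995). Start with unit weights and repeat the following $N$ times: apply Lemma~\ref{lem:partial} with $\delta=1/N$, and double the weights of the missed terminals. This gives partial plans $Q_1,\dots,Q_N$, each of cost at most $z'$. The final total weight is at most $(1+1/N)^N|U|\le3|U|$. Hence every terminal is missed by at most $D<N$ of these plans.

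Let $R_u$ be the largest price of $u$ among the plans that serve it. Then
\begin{equation}\label{radii}
\sum_{u\in U}d_uR_u\le Nz'.
\end{equation}
For a window $J$, let $Q^J$ be the set of setups in the periods of $J$ that belong to at least one $Q_a$. Call an index $a\in[N]$ \emph{deficient for} $J$ if some terminal $u$ in $J$ has price greater than $2R_u$ under $Q_a\cup Q^J$. No index is deficient for $(0,NT]$.

We claim that at most $E/2$ indices are deficient for any window $J=(s,e]$. For each deficient $a$, choose a terminal $u_a$ that witnesses this. Let $Z_a$ be the set of nodes $v$ in layer $s$, of the same item as $u_a$, with $\pi_{Q_a}(v)\le R_{u_a}$. This set always contains the node of the dummy plant, so there are at most $NI\,2^{NP}$ possibilities for it. Consider all deficient indices that have the same set $Z$, and let $a$ be one of them with the least value of $R_{u_a}$. Suppose that $Q_b$ serves $u_a$ for some index $b$ in this group. Let $v$ be the last node of layer $s$ on a shortest open path to $u_a$ under $Q_b$. Then
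\[
\pi_{Q_b}(v)\le R_{u_a}\le R_{u_b},
\]
so $v\in Z_b=Z_a$, and therefore $\pi_{Q_a}(v)\le R_{u_a}$. The rest of the path has length at most $R_{u_a}$ and is open under $Q^J$. So $u_a$ has price at most $2R_{u_a}$ under $Q_a\cup Q^J$, a contradiction. Thus every plan in the group misses $u_a$, and the group has at most $D$ members. This proves the claim.

Now define a set $\mathcal E_J\subseteq[N]$ for every window. If $J$ is a single period, $\mathcal E_J$ contains the indices of the plans that miss a terminal in $J$. Otherwise it contains the indices that are deficient for at least one half of $J$. A period has at most $NI\cdot NP$ terminals, so $|\mathcal E_J|\le E$ in both cases. For $a,b\in[N]$, let
\[
Q_{ab}=Q_a\cup Q_b\cup\bigcup_{J:\ a,b\in\mathcal E_J}Q^J .
\]
The algorithm returns the cheapest of these $N^2$ plans.

Suppose that both $Q_a$ and $Q_b$ miss a terminal $u$. Then $a,b\in\mathcal E_{\{t_u\}}$. Let $J$ be the largest window containing $u$ with $a,b\in\mathcal E_J$. If $a$ and $b$ were both deficient for $J$, then $J$ would be a half of a larger window $J'$ with $a,b\in\mathcal E_{J'}$. So one of them is not deficient for $J$, and $u$ has price at most $2R_u$ under $Q_{ab}$. Consequently,
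\[
z(Q_{ab})\ \le\ 2z'+\sum_{J:\ a,b\in\mathcal E_J}\varphi(Q^J)+\sum_{u\text{ missed by }Q_a\text{ and }Q_b}2d_uR_u .
\]
Average this inequality over all pairs $(a,b)$. A given window appears for at most a fraction $(E/N)^2$ of the pairs, and a given terminal for at most a fraction $(D/N)^2$. Using $\sum_J\varphi(Q^J)\le(H+1)Nz'$ and \eqref{radii}, the average cost is at most
\[
2z'+\frac{(H+1)E^2}{N}\,z'+\frac{2D^2}{N}\,z'\ \le\ (2+\varepsilon)z'\ \le\ (2+18\varepsilon)z^* .
\]

Deficiency is tested by shortest path computations, so the total time is
\[
\big(NI\,2^{NP}\log n/\varepsilon\big)^{O(NI\cdot NP^2)}\,n^{O(1)} .
\]
Since $(\ln n)^j\le j!\,n$ for every positive integer $j$, this has the required form.
\end{proof}

Theorems~\ref{th:single}, \ref{th:three} and~\ref{th:upper} together give the following corollary.

\begin{corollary}\label{cor:threshold}
Assume PIH, or in particular ETH. The infimum of the constants $\rho$ for which MIUMPLS has a parameterized $\rho$-approximation is exactly two. The same holds for its single-item case and for its three-plant case.
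\end{corollary}

We remark that the proof of Lemma~\ref{lem:partial} also explains why the hard instances need large demands. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest positive demands.

\begin{Prop}\label{prop:scheme}
For $0<\varepsilon\le1/8$, a plan of cost at most $(1+8\varepsilon)z^*$ can be computed in time
\[
\big(\log(n\,d_{\max}/d_{\min})/\varepsilon\big)^{O(NI\cdot NP^2)}\,n^{O(1)} .
\]
\end{Prop}

\begin{proof}
In the proof of Lemma~\ref{lem:partial}, retain every terminal, put $\Delta_t(u)=d_u$, and replace each minimum in \eqref{value} by its first term. Let every $\mathcal G_t$ consist of $\infty$ and the numbers $\theta(1+\gamma)^jK/d_{\max}$, $j\in\mathbb Z_{\ge0}$, that do not exceed $4K/d_{\min}$. Since $d_{\min}\le\Delta(v)\le d_{\max}$, inequality \eqref{round} still holds, and the rest of the argument is unchanged.
\end{proof}

In particular, ratios arbitrarily close to one are attainable in parameterized time when the demands are polynomially bounded. They are also attainable in polynomial time for arbitrary demands when $NI$ and $NP$ are both fixed, but then the degree of the polynomial depends on $NI$ and $NP$.

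\section{Concluding remarks}
\label{sec:final}

We have determined the approximability of uncapacitated multi-plant lot-sizing with fixed transfer costs when the numbers of items and plants are the parameters. Ratio $2+\varepsilon$ is attainable for all nonnegative data. Under PIH, and hence under ETH, no constant ratio below two is attainable for binary-encoded data, even with a single item or with three plants.

Both reductions rely on fixed transfer costs, and the second one uses all three of its plants. We do not know whether a parameterized ratio below two is possible with two plants, or when all fixed transfer costs are zero.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ahmed, S., He, Q., Li, S., \& Nemhauser, G. L. (2016). On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. arXiv:1602.08515.
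\item Arkin, E., Joneja, D., \& Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. \emph{Operations Research Letters}, 8, 61--66.
\item Bienkowski, M., Byrka, J., Chrobak, M., Je\.z, \L., Nogneng, D., \& Sgall, J. (2014). Better approximation bounds for the joint replenishment problem. In \emph{Proceedings of SODA 2014} (pp.~42--54).
\item Br\"onnimann, H., \& Goodrich, M. T. (1995). Almost optimal set covers in finite VC-dimension. \emph{Discrete \& Computational Geometry}, 14, 463--479.
\item Carter, J. L., \& Wegman, M. N. (1979). Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 18(2), 143--154.
\item Charikar, M., Naor, J., \& Schieber, B. (2004). Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Transactions on Networking}, 12(2), 340--348.
\item Chen, Y., Li, S., \& Liang, Z. (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.
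\item Chitnis, R., Feldmann, A. E., \& Manurangsi, P. (2021). Parameterized approximation algorithms for bidirected Steiner network problems. \emph{ACM Transactions on Algorithms}, 17(2).
\item Chuzhoy, J., Gupta, A., Naor, J., \& Sinha, A. (2008). On the approximability of some network design problems. \emph{ACM Transactions on Algorithms}, 4(2).
\item Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 488--499.
\item Cunha, J. O., Kramer, H. H., \& Melo, R. A. (2020). On the computational complexity of uncapacitated multi-plant lot-sizing problems. arXiv:2003.04438.
\item Dinur, I., \& Steurer, D. (2014). Analytical approach to parallel repetition. In \emph{Proceedings of STOC 2014}.
\item Guruswami, V., Lin, B., Ren, X., Sun, Y., \& Wu, K. (2024). Parameterized inapproximability hypothesis under exponential time hypothesis. In \emph{Proceedings of STOC 2024}.
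\item Karthik C. S., Laekhanukit, B., \& Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. \emph{Journal of the ACM}, 66(5).
\item Lampis, M. (2014). Parameterized approximation schemes using graph widths. In \emph{Proceedings of ICALP 2014}.
\item Lokshtanov, D., Ramanujan, M. S., Saurabh, S., \& Zehavi, M. (2020). Parameterized complexity and approximability of directed odd cycle transversal. In \emph{Proceedings of SODA 2020}.
\item Wagner, H. M., \& Whitin, T. M. (1958). Dynamic version of the economic lot size model. \emph{Management Science}, 5(1), 89--96.
\item Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. \emph{Management Science}, 15(9), 506--527.
\end{list}}

\end{document}
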